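# THE AUBIN PROPERTY AND STRONG REGULARITY FOR STATE CONSTRAINED OPTIMAL CONTROL AND DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variational inequalities over polyhedra, Dontchev and Rockafellar showed that the Aubin property of the solution map is equivalent to strong regularity, and so forces local uniqueness. We prove this for the first-order systems of optimal control problems and differential games with finitely many pure state constraints, with distances measured in $L^2$ and neighborhoods in $L^\infty$. The orders of the constraints and the structure of the contact sets are arbitrary, and no minimality, symmetry, Legendre, or independence condition is imposed. We assume smooth data, no control constraints, continuity of the reference control and integrated multiplier, and inactive constraints at both endpoints. Both properties are characterized by two conditions at the reference solution that extend the sign characterization of P-matrices. The Aubin property also implies strong regularity with distances in $L^\infty$, for control problems of any order and for games with first-order constraints.

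**Key words.** optimal control, differential games, state constraints, Aubin property, strong regularity, P-matrix

**AMS subject classifications.** 49K40, 49J53, 49N70, 90C33

## 1. Introduction.

We study the first-order optimality system of the perturbed problem

$$\text{minimize}\int_0^1\big(L(x,u)-r^{\mathsf T}u\big)\,dt\tag{1}$$

subject to

$$\dot x=f(x,u),\quad x(0)=x^0,\quad g(x(t))\le b(t)\ \text{ for all }t\in[0,1],\quad u\in L^\infty,$$

and more general systems with the same constraints. Here $g$ has $k$ components and $\pi=(r,b)$ is the parameter.

For first-order constraints, Dontchev and Hager [4] derived Lipschitzian stability in $L^2$ from independence and coercivity conditions. On the question of what is necessary for stability, they refer to the finite-dimensional theory of Dontchev and Rockafellar [6]. The central result of that theory is that a solution map which is Lipschitz continuous in the set-valued sense of Aubin must be locally single-valued. This is not a general principle. It fails for a surjective linear operator with a kernel, and for variational inequalities over some convex sets in $\mathbf R^3$ [12]. We show that it holds for state constraints.

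For an integer $q\ge1$ and $\alpha\in\{2,\infty\}$, the space $W^{q,\alpha}(0,1)$ is normed by

$$\|h\|_{q,\alpha}^2=\sum_{j<q}|h^{(j)}(0)|^2+\|h^{(q)}\|_{L^\alpha}^2 .$$

Let $H^q=W^{q,2}$, let $H^{-q}$ be its dual, and let $J:H^{-q}\to H^q$ be the Riesz map. Put $\|\eta\|_{-q,\alpha}=\|J\eta\|_{q,\alpha}$ and $I\eta=(J\eta)^{(q)}$. For a measure $\mu$, Taylor's formula gives

$$(I\mu)(t)=\int_{(t,1]}\frac{(\sigma-t)^{q-1}}{(q-1)!}\,d\mu(\sigma).$$

Products are defined by $\langle h\eta,\xi\rangle=\langle\eta,h\xi\rangle$. We write $\eta\le0$ if $\langle\eta,\xi\rangle\le0$ for all $\xi\ge0$; such an $\eta$ is a measure. When $q=(q_1,\dots,q_k)$, this notation is applied componentwise. Norms on product spaces are Euclidean combinations of the norms of the factors, and $c$ is a generic constant.

Define $g_i^0=g_i$ and $g_i^{j+1}=\nabla_xg_i^j\,f$. Fix orders $q_i\ge1$ such that $g_i^j$ does not depend on $u$ for $j<q_i$, and let $g^q$ have components $g_i^{q_i}$. The variational system is

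$$\dot x=f(x,u),\quad x(0)=x^0,\tag{2}$$

$$\dot\psi=A(x,\psi,u,z),\quad\psi(1)=0,\quad z=I\mu,\tag{3}$$

$$F(x,\psi,u,z)=r,\tag{4}$$

$$s+g(x)=b,\quad s\ge0,\quad\mu\ge0,\quad\langle\mu,s\rangle=0,\tag{5}$$

where $F$ has as many components as $u$. For (1), we take $A=-\nabla_xH$ and $F=\nabla_uH$ with $H=L+\psi^{\mathsf T}f+z^{\mathsf T}g^q$. This is the indirect adjoining form of the minimum principle [14]. When every $q_i=1$, the multiplier $\nu$ of [4] is $-z$.

The first-order conditions for open-loop Nash equilibria also have the form (2)–(5). Player $j$ has the Hamiltonian $L^j+(\psi^j)^{\mathsf T}f+\sum_ic_{ji}z_ig_i^{q_i}$, where the fixed weights $c_{ji}\ge0$ describe private constraints or normalized shared constraints [16]. In what follows, $A$ and $F$ need not come from Hamiltonians at all.

*Smoothness.* The functions $f$, $A$, $F$, and $g_i^j$, $j\le q_i$, are $C^1$; for problem (1), $L$, $f$, and $g^q$ are $C^2$. At $\pi=0$ the system has a solution $(x_*,\psi_*,u_*,s_*,\mu_*)$ such that $u_*$ and $z_*=I\mu_*$ are continuous, $s_*(0)>0$, and $s_*(1)>0$.

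This condition is in force throughout. Continuity of $z_*$ only says that the multipliers of first-order constraints have no atoms.

Let $X$ be the set of $w=(u,s,\mu)$ with $u\in L^\infty$, $s\in W^{q,\infty}$, $s\ge0$, $\mu\ge0$, and $\langle\mu,s\rangle=0$. Let $\Pi_\alpha=L^\alpha\times W^{q,\alpha}$. We write $\|\cdot\|_\alpha$ both for the norm of $\Pi_\alpha$ and for the norm formed from $\|u\|_{L^\alpha}$, $\|s\|_{q,\alpha}$, and $\|\mu\|_{-q,\alpha}$. Put $W_\epsilon=\{w\in X:\|w-w_*\|_\infty\le\epsilon\}$. For $w$ near $w_*$, equations (2) and (3) determine $x$ and $\psi$, and the system becomes

$$\Phi(w):=\big(F(x,\psi,u,z),\ s+g(x)\big)=\pi .$$

*Aubin property in $L^\alpha$.* There is a constant $c$ such that for each $\epsilon>0$, some $\delta>0$ has the following property. If $w\in W_\delta$ and $\|\pi\|_\infty\le\delta$, then there exists $w'\in W_\epsilon$ with $\Phi(w')=\pi$ and $\|w'-w\|_\alpha\le c\|\pi-\Phi(w)\|_\alpha$.

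*Strong regularity in $L^\alpha$.* There are $c,\epsilon,\delta>0$ such that for $\|\pi\|_\infty\le\delta$, the equation $\Phi(w)=\pi$ has exactly one solution $w(\pi)\in W_\epsilon$. Moreover, $\|w(\pi)-w_*\|_\infty\to0$ as $\|\pi\|_\infty\to0$, and

$$\|w(\pi)-w(\pi')\|_\alpha\le c\|\pi-\pi'\|_\alpha .$$

For $\alpha=\infty$ these are the usual notions of [6] and [15]. For $\alpha=2$ they use two norms, as in [4].

To characterize them we linearize. All derivatives are evaluated along the reference solution. Put $R=\nabla_uF$, $C=\nabla_zF$, and $D=\nabla_ug^q$. For $\omega=(v,h,\eta)\in L^2\times H^q\times H^{-q}$, let $\zeta=I\eta$, and let $(\delta x,\delta\psi)$ solve the linearization of (2)–(3) with inputs $(v,\zeta)$ and $\delta x(0)=0$, $\delta\psi(1)=0$. Define

$$\Lambda\omega=\big(Rv+C\zeta+K(v,\zeta),\ h+Gv\big),\tag{6}$$

where $K(v,\zeta)=\nabla_xF\,\delta x+\nabla_\psi F\,\delta\psi$ and $Gv=\nabla g\,\delta x$.

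Consider one constraint and drop its index. The function $s_*$ is $C^q$. Let $Z$ be its zero set. A point $\tau\in Z$ is *flat* if $s_*^{(j)}(\tau)=0$ for all $j\le q$. Any other $\tau\in Z$ is isolated in $Z$, and $s_*(t)\sim a(t-\tau)^{2d}$ with $a>0$ and $2\le2d\le q$. At such a point we set $\kappa=\mu_*(\{\tau\})/(2a)$.

Write $h_{[j]}=h^{(j)}(\tau)/j!$. If $\eta\in H^{-q}$ vanishes in a punctured neighborhood of $\tau$, then near $\tau$ it acts as $\xi\mapsto\sum_{j<q}\eta_{[j]}\xi_{[j]}$, and this defines the numbers $\eta_{[j]}$. Let $\mathcal S$ be the cone of pairs $(h,\eta)\in H^q\times H^{-q}$ with the following properties.

(S1) $\operatorname{supp}\eta\subset Z$ and $h\eta\le0$.

(S2) At each $\tau\in\operatorname{supp}\mu_*$ we have $h(\tau)=0$. If $q\ge2$ and $s_*''(\tau)=0$, then also $h'(\tau)=0$.

(S3) At each nonflat $\tau\in Z$ we have $\eta_{[j]}=0$ for $j>d$, and $\eta_{[d]}=-\theta\kappa h_{[d]}$ for some $\theta\in[0,1]$, where $\theta=1$ if $d=1$.

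For a first-order constraint every contact point is flat, and (S3) is void. Let $\mathcal S_i$ be the cone of the $i$th constraint, and let $\mathcal F(t)$ be the set of constraints for which $t$ is a flat contact point.

*Global nonreversal.* If $\Lambda(v,h,\eta)=0$ and $(h_i,\eta_i)\in\mathcal S_i$ for each $i$, then $(v,h,\eta)=0$.

*Local nonreversal.* For each $t\in[0,1]$, the matrix $R(t)$ is invertible, and the principal submatrix $\Gamma$ of $DR^{-1}C(t)$ indexed by $\mathcal F(t)$ satisfies

$$\|\zeta\|_{L^2(\mathbf R)}\le c(t)\,\|h^{(q)}-\Gamma\zeta\|_{L^2(\mathbf R)}\tag{7}$$

for all compactly supported $h_i\in H^{q_i}(\mathbf R)$ and $\zeta_i\in L^2(\mathbf R)$, $i\in\mathcal F(t)$, such that $\eta_i=(-1)^{q_i}\zeta_i^{(q_i)}$ is a measure with $h_i\eta_i\le0$.

If $\Gamma$ is symmetric, as it is for (1), or has at most two rows, then (7) holds exactly when $\Gamma$ is a P-matrix, that is, has positive principal minors. In general (7) is stronger; see Proposition 4.4.

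**THEOREM 1.1.** *If smoothness holds, then the following are equivalent.*

(i) *The system* (2)–(5) *has the Aubin property in $L^2$.*

(ii) *The system* (2)–(5) *is strongly regular in $L^2$.*

(iii) *Local and global nonreversal hold.*

Section 2 gives an abstract existence theorem. Section 3 relates differences of solutions to tangent directions at solutions with finitely many contact points. Theorem 1.1 is proved in section 4, and the $L^\infty$ norm is treated in section 5. Earlier work is discussed in section 6.

## 2. An inverse function theorem with two norms.

We combine the usual proof of invariance of domain with a contraction in the weaker of two norms, as in [4]. We use Borsuk's theorem [3, section 8]: an odd compact perturbation of the identity with no zero on the boundary of a ball centered at the origin has odd Leray–Schauder degree on that ball. Below, $\Omega$ denotes a nondecreasing function with $\Omega(\gamma)\to0$ as $\gamma\to0$.

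**THEOREM 2.1.** *Let $Y$ be a Hilbert space with norm $\|\cdot\|_2$. Let $\|\cdot\|_\infty$ be a stronger norm on a subspace, and suppose that $B=\{y:\|y\|_\infty\le\delta\}$ is closed in $Y$. Let $\mathcal K,\mathcal N:B\to Y$ vanish at $0$ and have the following properties for $y,\tilde y\in B$.*

(P1) *$\mathcal K$ is continuous in $\|\cdot\|_2$, and $\mathcal K(B)$ is relatively compact in $Y$.*

(P2) $\|y-\tilde y\|_2\le\lambda\|y+\mathcal K(y)-\tilde y-\mathcal K(\tilde y)\|_2$.

(P3) $\|\mathcal N(y)-\mathcal N(\tilde y)\|_2\le\|y-\tilde y\|_2/(2\lambda)$.

(P4) $\|\mathcal K(y)\|_\infty\le\Omega(\|y\|_2)$ *and* $\|\mathcal N(y)\|_\infty\le\delta/4+\Omega(\|y\|_2)$.

*Then $y+\mathcal K(y)+\mathcal N(y)=\pi$ has a solution in $B$ whenever $\|\pi\|_\infty$ is sufficiently small.*

*Proof.* The metric projection $P$ of $Y$ onto $B$ is odd and nonexpansive. Choose $\gamma_0>0$ with $\Omega(\gamma_0)\le\delta/8$. On the ball $\|y\|_2\le\gamma_0$, consider the homotopy

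$$y+\mathcal K\Big(\frac{Py}{1+t}\Big)-\mathcal K\Big(\frac{-tPy}{1+t}\Big),\qquad0\le t\le1 .$$

Any zero $y$ lies in $B$ by (P4), so $Py=y$. Applying (P2) to $y/(1+t)$ and $-ty/(1+t)$ gives $y=0$. The map at $t=1$ is odd, and hence $y+\mathcal K(Py)$ has nonzero degree.

It follows that for some $\beta>0$, the equation $y+\mathcal K(Py)=\pi'$ has a solution with $\|y\|_2<\gamma_0$ whenever $\|\pi'\|_2\le\beta$. If also $\|\pi'\|_\infty\le\delta/2$, this solution lies in $B$, where it is unique by (P2). Call it $\Psi(\pi')$.

Let $\gamma=\min\{\gamma_0,\lambda\beta\}$, and suppose that $\|\pi\|_\infty\le\delta/8$ and $\|\pi\|_2\le\gamma/(2\lambda)$. For $y$ in the closed set $\{y\in B:\|y\|_2\le\gamma\}$, the point $\pi'=\pi-\mathcal N(y)$ satisfies $\|\pi'\|_\infty\le\delta/2$ and $\|\pi'\|_2\le\gamma/\lambda$. By (P2) and (P3), $y\mapsto\Psi(\pi-\mathcal N(y))$ is a contraction of this set into itself. Its fixed point is the required solution. □

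## 3. Secants and tangents of the complementarity set.

In this section we fix one constraint and drop its index. A *complementary pair* $(s,\mu)$ consists of a nonnegative $s\in W^{q,\infty}$ and a measure $\mu\ge0$ with $\langle\mu,s\rangle=0$. Distances between such pairs are measured with $\|\cdot\|_{q,\infty}$ and $\|\cdot\|_{-q,\infty}$.

Divided differences are written $\xi[t_0,\dots,t_j]$. Since $H^q\subset C^{q-1,1/2}$,

$$|\xi[t_0,\dots,t_j]-\xi_{[j]}|\le c\max_l|t_l-\tau|^{1/2}\,\|\xi\|_{q,2}\qquad\text{for }j<q.\tag{8}$$

For a compact set $E\subset(0,1)$ and small $\rho$, let $\chi^E_\rho$ be the convolution of the indicator of $\{\operatorname{dist}(\cdot,E)\le2\rho\}$ with a standard mollifier that is positive exactly on $(-\rho,\rho)$. The set $\{\chi_\rho^E=1\}$ is a finite union of closed intervals. It contains $E$ in its interior, and its endpoints are at distance $\rho$ from $E$.

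**LEMMA 3.1.** (a) *If measures $\mu_n\ge0$ converge to $\mu_*$ weakly\* or in $H^{-q}$, then $\|\mu_n-\mu_*\|_{-q,\infty}\to0$.*

(b) *If $h\in H^q$ and $h^{(j)}=0$ on $E$ for $j<q$, then $\chi_\rho^Eh\to0$ in $H^q$ as $\rho\to0$. If $s\in C^q$ and $s^{(j)}=0$ on $E$ for $j\le q$, then $\chi_\rho^Es\to0$ in $C^q$.*

*Proof.* (a) The masses are bounded, so the convergence is weak\* in either case, and the moments converge. The monotone functions $I\mu_n$ converge pointwise to the continuous function $z_*$, and hence uniformly.

(b) The $j$th derivative of $\chi^E_\rho$ is $O(\rho^{-j})$. By Taylor's formula at a nearest point of $E$, $\|\chi_\rho^Eh\|_{q,2}$ is at most $c$ times the $L^2$ norm of $h^{(q)}$ on the $6\rho$-neighborhood of $E$. This tends to zero because $h^{(q)}=0$ a.e. on $E$. The same bound in the maximum norm proves the assertion for $s$. □

We say that $h$ has *order* $j<q$ at $\tau$ if $h_{[j]}$ is its first nonzero Taylor coefficient there.

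**LEMMA 3.2.** *If $h\in H^q$ has order $j<q$ at $\tau$, then on a small interval about $\tau$, the inequalities $h\eta\le0$ and $h_{[j]}(t-\tau)^j\eta\le0$ are equivalent.*

*Proof.* Let $h$ and $\tilde h$ be any two functions of order $j$ with the same leading coefficient. There is a polynomial $p$ with $p(\tau)=1$ such that the derivatives of $\tilde h-ph$ of order less than $q$ vanish at $\tau$. Let $\chi_\rho=\chi_\rho^{\{\tau\}}$. On a fixed small interval, $\varphi_\rho=\chi_\rho p+(1-\chi_\rho)\tilde h/h$ is a nonnegative $H^q$ function, and $\varphi_\rho h\to\tilde h$ by Lemma 3.1. Thus $h\eta\le0$ implies $\tilde h\eta\le0$. The roles of $h$ and $\tilde h$ can be exchanged. □

The next lemma shows that limits of secants lie in $\mathcal S$.

**LEMMA 3.3.** *Let the complementary pairs $(s_n,\mu_n)$ and $(\tilde s_n,\tilde\mu_n)$ converge to $(s_*,\mu_*)$. Suppose that $\delta_n\to0^+$ and*

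$$(h_n,\eta_n)=(s_n-\tilde s_n,\ \mu_n-\tilde\mu_n)/\delta_n\rightharpoonup(h,\eta)\quad\text{in }H^q\times H^{-q}.$$

*Then $(h,\eta)\in\mathcal S$. Moreover, $\chi\eta_n\to\chi\eta$ strongly for each smooth $\chi$ whose support contains no flat point.*

*Proof.* We have $h_n\to h$ in $C^{q-1}$, and the measures

$$-h_n\eta_n=\delta_n^{-2}(\tilde s_n\mu_n+s_n\tilde\mu_n)\tag{9}$$

are nonnegative with bounded mass.

*Step* 1: (S1). The zeros of $s_n$ and $\tilde s_n$ approach $Z$, so $\operatorname{supp}\eta\subset Z$. Suppose that $h$ has order $j<q$ at $\tau\in Z$, say with $h_{[j]}>0$. On a small interval about $\tau$, we have $h_n^{(j)}>0$ for large $n$. Hence $h_n$ has $l\le j$ zeros $t_1,\dots,t_l$ there, counted with multiplicity, and they tend to $\tau$. The signs of $h_n$ at the ends of the interval show that $j-l$ is even.

The polynomial $p_n=(t-\tau)^{j-l}\prod_i(t-t_i)$ vanishes wherever $h_n$ does on this interval, and $p_nh_n\ge0$. Therefore $p_n\eta_n\le0$, and in the limit $(t-\tau)^j\eta\le0$. By Lemma 3.2, $h\eta\le0$ near $\tau$.

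Let $E$ be the set of points of $Z$ where $h^{(j)}=0$ for all $j<q$. A partition of unity gives $(1-\chi_\rho^E)h\eta\le0$, and Lemma 3.1 gives $h\eta\le0$.

*Step* 2: (S2). By (9), $\int|h_n|\,d\mu_n\le c\delta_n$, so $h=0$ on $\operatorname{supp}\mu_*$. Let $q\ge2$. Then $h'=0$ at the nonisolated points of this support.

Let $\tau$ be an atom of mass $m$, and let $\beta>s_*''(\tau)$. Near $\tau$ we have $s_n''\le\beta$ for large $n$. Evaluating $s_n\ge0$ at $t-s_n'(t)/\beta$ gives Glaeser's inequality $(s_n')^2\le2\beta s_n$ on a smaller interval $\Delta$ about $\tau$. The same holds for $\tilde s_n$. Since $s_n'=0$ on $\operatorname{supp}\mu_n$ and $\tilde s_n'=0$ on $\operatorname{supp}\tilde\mu_n$, (9) yields

$$\int_\Delta(h_n')^2\,d(\mu_n+\tilde\mu_n)\le-2\beta\int_\Delta h_n\,d\eta_n .$$

Hence

$$m\,h'(\tau)^2\le\beta\,\liminf_n\Big(-\int_\Delta h_n\,d\eta_n\Big).\tag{10}$$

If $s_*''(\tau)=0$, we let $\beta\to0$ and obtain $h'(\tau)=0$.

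*Step* 3: *strong convergence.* Let $\tau$ be nonflat and let $0<a'<a$. Take a closed interval $\Delta$ about $\tau$, containing no other point of $Z$, on which $s_n^{(2d)}$ and $\tilde s_n^{(2d)}$ are at least $(2d)!\,a'$ for large $n$. We claim that there are points $t_1,\dots,t_d$ tending to $\tau$ such that

$$s_n\ge a'p_n^2\ \text{ on }\Delta,\qquad p_n=\prod_{l=1}^d(t-t_l).\tag{11}$$

Put $\sigma_0=s_n$. Let $t_l$ minimize $\sigma_{l-1}$ on $\Delta$, and put $\sigma_l(t)=s_n[t_1,t_1,\dots,t_l,t_l,t]$. Inductively, for $l\le d$ the $C^1$ function $\sigma_{l-1}$ is nonnegative and converges uniformly to $s_*/(t-\tau)^{2l-2}$, whose only minimizer is $\tau$. Thus $t_l\to\tau$, the point $t_l$ is interior, and

$$\sigma_{l-1}(t)=\sigma_{l-1}(t_l)+(t-t_l)^2\sigma_l(t).$$

This shows that $\sigma_l\ge0$ and $\sigma_{l-1}\ge(t-t_l)^2\sigma_l$. Finally, $\sigma_d(t)\ge a'$ for $t\ne t_d$, since it is an average of $s_n^{(2d)}/(2d)!$. This proves (11). Let $\tilde p_n$ be the corresponding polynomial for $\tilde s_n$.

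By (11), the restriction of $\eta_n$ to $\Delta$ has at most $2d\le q$ atoms, all tending to $\tau$. Newton's interpolation formula expresses it as a combination of divided differences of order less than $q$. The coefficients are its values on the Newton polynomials, and so they converge. By (8), the restriction converges strongly. This proves the last assertion of the lemma, and it gives

$$-\int_\Delta h_n\,d\eta_n\to N:=-\sum_j\eta_{[j]}h_{[j]} .$$

*Step* 4: (S3). Within $\Delta$, $p_n$ vanishes on $\operatorname{supp}\mu_n$ and $\tilde p_n$ vanishes on $\operatorname{supp}\tilde\mu_n$. For smooth $\varphi$, the Cauchy–Schwarz inequality, (9), and (11) give

$$\Big(\int_\Delta\varphi\,\frac{p_n+\tilde p_n}2\,d\eta_n\Big)^2\le\frac1{4a'}\int_\Delta\varphi^2\,d(\mu_n+\tilde\mu_n)\,\Big(-\int_\Delta h_n\,d\eta_n\Big).$$

Take $\varphi=(t-\tau)^{j-d}$ with $j\ge d$. Letting $n\to\infty$ and then $a'\to a$, we obtain $\eta_{[j]}=0$ for $j>d$ and $\eta_{[d]}^2\le\kappa N$.

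If $h$ has order $j<d$, then $(t-\tau)^j\eta$ is a measure near $\tau$, so $\eta_{[d]}=0$. Otherwise $N=-\eta_{[d]}h_{[d]}$. In both cases $\eta_{[d]}=-\theta\kappa h_{[d]}$ with $\theta\in[0,1]$. If $d=1$ and $\kappa>0$, then $h(\tau)=0$, and (10) with $\beta\to2a$ gives $N\ge\kappa h_{[1]}^2$. Hence we may take $\theta=1$. If $\kappa=0$, the value of $\theta$ is immaterial. □

A complementary pair $(s,\mu)$ is *elementary* if the zero set $T$ of $s$ is a finite subset of $(0,1)$ and each $\tau\in T$ is nondegenerate. For $q=1$, this means that $s(t)\ge c|t-\tau|$ near $\tau$ with $c>0$. For $q\ge2$, it means that $s$ is $C^2$ near $\tau$ and $s''(\tau)>0$. Put $m_\tau=\mu(\{\tau\})$. For $\lambda\in\mathbf R^T$, define $\eta(h,\lambda)$ by

$$\langle\eta(h,\lambda),\xi\rangle=\sum_{\tau\in T}\Big(\lambda_\tau\xi(\tau)-\frac{m_\tau}{s''(\tau)}h'(\tau)\xi'(\tau)\Big),\tag{12}$$

where the second term is omitted if $q=1$. Let $\mathcal S(s,\mu)$ consist of the pairs $(h,\eta(h,\lambda))$ with $m_\tau h(\tau)=0$ and $\lambda_\tau h(\tau)\le0$ for all $\tau\in T$.

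**LEMMA 3.4.** *Let $(s,\mu)$ be elementary, and let $(s+\delta_nh_n,\mu+\delta_n\eta_n)$ be complementary, where $\delta_n\to0^+$ and $(h_n,\eta_n)\rightharpoonup(h,\eta)$. Then $\eta=\eta(h,\lambda)$ for some $\lambda$, and*

$$h(\tau)=0\ \text{ if }m_\tau>0,\qquad\min\{h(\tau),\lambda_\tau\}=0\ \text{ if }m_\tau=0.\tag{13}$$

*Proof.* The zeros of $s+\delta_nh_n$ approach $T$. The mass of $\mu+\delta_n\eta_n$ near $\tau$ is $m_\tau+\delta_n(\lambda_\tau+o(1))$, where $\lambda_\tau$ is the value of $\eta$ on a cutoff function at $\tau$. Clearly $h(\tau)\ge0$, and $\lambda_\tau\ge0$ if $m_\tau=0$. If $h(\tau)>0$, there are eventually no zeros near $\tau$, so $m_\tau=\lambda_\tau=0$. This proves (13).

Let $t$ be a zero near $\tau$. If $q\ge2$, then $s'(t)=-\delta_nh_n'(t)$, so $(t-\tau)/\delta_n\to-h'(\tau)/s''(\tau)$. If $q=1$, then $c|t-\tau|\le-\delta_nh_n(t)$, so $(t-\tau)/\delta_n\to0$. Both limits are uniform over these zeros. Expanding a smooth $\xi$ at $\tau$ in $\langle\eta_n,\xi\rangle$ gives (12). □

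The following approximation result is the link between the Aubin property and uniqueness. Let $\mathcal C_\epsilon$ be the closure in $H^q\times H^{-q}$ of the union of the cones $\mathcal S(s,\mu)$, taken over the elementary pairs at distance less than $\epsilon$ from $(s_*,\mu_*)$.

**LEMMA 3.5.** *For each $\epsilon>0$ there are an open set $O\subset(0,1)$ and a finite set $P\subset Z$ with the following properties. The set $O$ contains the flat points, $Z\subset O\cup P$, and the nonflat points of $P$ lie outside $\overline O$. If $\operatorname{supp}\eta\subset O\cup P$, $h\eta\le0$, and* (S2) *and* (S3) *hold at the points of $P$, then $(h,\eta)\in\mathcal C_\epsilon$. In particular, $\mathcal S\subset\mathcal C_\epsilon$.*

*Proof. Step* 1: *choice of $O$ and $P$.* Let $Z_0$ be the set of flat points and let $\chi=\chi_\rho^{Z_0}$. Since $Z\setminus Z_0$ is countable, we can take $\rho$ arbitrarily small with no point of $Z$ at distance $\rho$ from $Z_0$. Let $O$ be the interior of $\{\chi=1\}$. Then $P_1=Z\setminus O$ is finite and disjoint from $\overline O$. Put

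$$s=(1-\chi)s_*,\qquad\mu=(1-\chi)\mu_*+\mu',$$

where $\mu'\ge0$ has finite support in $Z_0\cap\operatorname{supp}\mu_*$ and approximates $\mu_*|_{Z_0}$ weakly\*. By Lemma 3.1, we can arrange that $(s,\mu)$ is at distance less than $\epsilon$ from $(s_*,\mu_*)$.

The zero set of $s$ is $\overline O\cup P_1$. At the points of $P_1$, the pair $(s,\mu)$ has the same $d$ and $\kappa$ as $(s_*,\mu_*)$. Set $P=P_1\cup\operatorname{supp}\mu'$.

Let $(h,\eta)$ be as in the statement. Keeping $\mu$ fixed, we make finitely many arbitrarily small changes in $s$, $h$, and $\eta$, after which $(s,\mu)$ is elementary and $(h,\eta)\in\mathcal S(s,\mu)$.

*Step* 2: *reduction to finite support.* Let $E$ be the compact set of points in $O\cap\operatorname{supp}\eta$ where $h^{(j)}=0$ for all $j<q$. Replace $h$ by $(1-\chi_{\rho'}^E)h$. Here $\rho'$ is small, and no zero of the original $h$ in $\operatorname{supp}\eta$ is at distance $\rho'$ from $E$. The hypotheses are preserved. Each $\tau\in O\cap\operatorname{supp}\eta$ is now of one of three types:

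(a) $h$ vanishes near $\tau$;

(b) near $\tau$, $h$ does not change sign and $\eta$ is a measure of the opposite sign;

(c) $h$ has order $j$ at $\tau$, where $1\le j<q$.

There are finitely many points of type (c). At such a point, $(t-\tau)^j\eta$ is locally a measure by Lemma 3.2. Take a cutoff $0\le\varphi\le1$, equal to $1$ near $\tau$, and replace $\varphi\eta$ by the functional

$$\xi\mapsto\sum_{l\le j}\xi_{[l]}\,\langle\varphi\eta,(t-\tau)^l\rangle .$$

For smooth $\xi$, the error is the integral of $\xi[\tau,\dots,\tau,t]-\xi_{[j]}$ against $\varphi(t-\tau)^j\eta$, with $\tau$ repeated $j$ times. By (8), the error is small in $H^{-q}$ when $\varphi$ has small support.

Split the rest of $\eta|_O$ by a partition of unity. A piece of type (a) is a limit of combinations of point masses in an interval where $h=0$, by the Hahn–Banach theorem. A piece of type (b) is a limit of finitely supported measures of the same sign.

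After these replacements, $T=P\cup\operatorname{supp}\eta$ is finite. Call $\tau\in T$ *simple* if it lies in $O$ and is not one of the points of type (c). Near a simple point, $\eta$ is a point mass $\lambda_\tau$ with $\lambda_\tau h(\tau)\le0$. If $m_\tau>0$, then (S2) shows that $h(\tau)=0$ and that the second term in (12) vanishes.

*Step* 3: *reduction to finitely many zeros.* If $q=1$, every point of $T$ is simple. We add to $s$ a small multiple of $\min\{1,\operatorname{dist}(t,T)\}$, and the proof is complete.

Let $q\ge2$. Using Lemma 3.1(b), replace $s$ near each point of $P_1$ by its Taylor polynomial of degree $q$. Then add a small multiple of a smooth nonnegative function that vanishes near $P_1$ and is positive on $\overline O\setminus T$. We choose this function equal to $(t-\tau)^2$ near simple points and to $(t-\tau)^{2j+2}$ near points of type (c).

The zero set of $s$ is now $T$, and the simple points need no further attention. Near any other $\tau\in T$, we have $s=\sigma(t)(t-\tau)^{2d}$ with $\sigma$ smooth and positive. From here on, $d$ and $\kappa=m_\tau/(2\sigma(\tau))$ refer to the current pair. By Lemma 3.2 and (S3), one of the following holds:

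(I) $h$ has order $j<\min\{d,q\}$, $\eta_{[l]}=0$ for $l>j$, and $\eta_{[j]}h_{[j]}\le0$;

(II) $d<q$, $h_{[l]}=0$ for $l<d$, and (S3) holds.

With a fixed cutoff, the factor $(t-\tau)^{2d}$ can be replaced near $\tau$ by any nearby nonnegative polynomial. In case (I) with $m_\tau>0$, we have $j\ge2$ by (S2), and we use the polynomial $(t-\tau)^{2j}((t-\tau)^2+\beta^2)^{d-j}$. The new value of $d$ is $j$, and the new $\kappa$ tends to infinity as $\beta\to0$. Thus (II) holds for small $\beta$. We may therefore assume (II) whenever $m_\tau>0$. If in addition $d=1$, then $\eta$ already has the form (12) near $\tau$.

*Step* 4: *splitting the remaining zeros.* Put $t_l=\tau+(l-1)\beta$ for $1\le l\le d$, with a new small $\beta>0$. Replace $(t-\tau)^{2d}$ by $\prod_l(t-t_l)^2$, so that the pair becomes elementary. The changes in $h$ below are polynomials that tend to zero with $\beta$, multiplied by a fixed cutoff at $\tau$. The changes in $\eta$ tend to zero by (8).

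Suppose first that $m_\tau=0$. Replace the part of $\eta$ at $\tau$ by

$$\langle\eta^\beta,\xi\rangle=\sum_{l<d}\eta_{[l]}\,\xi[t_1,\dots,t_{l+1}].$$

Let $j$ be as in (I), or let $j=d$ in case (II). Obtain $h^\beta$ by subtracting from $h$ its interpolating polynomial at $t_1,\dots,t_j$. In case (II), $h^\beta$ vanishes at every node. In case (I), the only product $\lambda_th^\beta(t)$ that can be nonzero is the one at $t_{j+1}$. It equals

$$\langle\eta^\beta,h^\beta\rangle=\eta_{[j]}\,h[t_1,\dots,t_{j+1}],$$

which is nonpositive for small $\beta$.

Suppose finally that $m_\tau>0$ and $d\ge2$. After a small change in $h$ and $\eta$, we have $h_{[d]}\ne0$ and $0<\theta<1$ in (S3). Let $p$ interpolate $h$ at $t_1,\dots,t_d$, and put

$$e=h[t_1,\dots,t_d,\tau],\qquad Q=\prod_{l=2}^d(\tau-t_l),\qquad\gamma=(\theta-1)e(\tau-t_d).$$

Near $\tau$, define

$$h^\beta=h-p+\gamma\prod_{l=1}^{d-1}(t-t_l),$$

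$$\langle\eta^\beta,\xi\rangle=\sum_{l<d}\eta_{[l]}\,\xi[t_1,\dots,t_{l+1}]-\theta\kappa e\,\xi[t_1,\dots,t_d,\tau].$$

Then $h^\beta$ vanishes at $t_1,\dots,t_{d-1}$, $(h^\beta)'(\tau)=\theta eQ$, and $m_\tau/s''(\tau)=\kappa/Q^2$. The coefficient of $\xi'(\tau)$ in $\eta^\beta$ is $-\theta\kappa e/Q$, as (12) requires. Computing $\langle\eta^\beta,h^\beta\rangle$ from the definition and from (12) gives

$$\lambda_{t_d}h^\beta(t_d)=\eta_{[d-1]}\gamma-\theta(1-\theta)\kappa e^2 .$$

Since $\gamma\to0$ and $e\to h_{[d]}\neq0$, this is negative for small $\beta$. □

## 4. Strong regularity in $L^2$.

We return to the full system. The matrices $R$, $C$, and $D$ are continuous. The maps $K$ and $v\mapsto(Gv)^{(q)}-Dv$ are compact from $L^2$ into the continuous functions, since $\delta x$ and $\delta\psi$ are bounded in $H^1$.

The derivative of $\Phi$ at a nearby point has the form (6), with coefficient matrices uniformly close to those at $w_*$. Gronwall's inequality and integration along segments in $(u,z)$ therefore give, for $\alpha=2$ and $\alpha=\infty$,

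$$\|\Phi(w)-\Phi(\tilde w)-\Lambda(w-\tilde w)\|_\alpha\le\Omega(\epsilon)\|w-\tilde w\|_\alpha\quad\text{for }w,\tilde w\in W_\epsilon.\tag{14}$$

Call $(u_*,s,\mu)$ an *elementary point* if every pair $(s_i,\mu_i)$ is elementary. By Lemma 3.5, such points exist arbitrarily close to $w_*$. Let $T$ be the disjoint union of the zero sets of the $s_i$, and for $\tau\in T$ let $h(\tau)$ denote the value of the corresponding component. Let $T_+=\{\tau:m_\tau>0\}$ and $T_0=T\setminus T_+$.

For $\theta\in[0,1]^T$ with $\theta=1$ on $T_+$, let $\mathcal L_\theta$ be the space of triples $(v,h,\eta(h,\lambda))$ with $(v,h)\in\Pi_\alpha$ and

$$\theta_\tau h(\tau)+(1-\theta_\tau)\lambda_\tau=0\quad\text{for all }\tau\in T.\tag{15}$$

The union of these spaces consists of the triples with $(v,h)\in\Pi_\alpha$ and $(h_i,\eta_i)\in\mathcal S(s_i,\mu_i)$ for each $i$.

**LEMMA 4.1.** *Suppose that the Aubin property holds in $L^\alpha$, where $\alpha=2$ or $\infty$. Then every $R(t)$ is invertible. Moreover, there are $c,\epsilon>0$ such that for each elementary point in $W_\epsilon$ and each $\theta$, the operator $\Lambda$ maps $\mathcal L_\theta$ onto $\Pi_\alpha$ and*

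$$\|\omega\|_\alpha\le c\|\Lambda\omega\|_\alpha\quad\text{for all }\omega\in\mathcal L_\theta.\tag{16}$$

*Proof.* Let $w$ be an elementary point near $w_*$ and let $\pi\in\Pi_\infty$. Apply the Aubin property at $w$ with right sides $\Phi(w)+\delta_n\pi$, where $\delta_n\to0^+$. Take the neighborhood in that property so small that the factor in (14), multiplied by the Aubin constant, is at most $1/4$. The difference quotients have a subsequence converging weakly in $L^2\times H^q\times H^{-q}$. By Lemma 3.4 and lower semicontinuity of the norms, the limit $\omega$ satisfies (12), (13), and

$$\|\omega\|_\alpha\le c\|\pi\|_\alpha,\qquad\|\Lambda\omega-\pi\|_\alpha\le\tfrac12\|\pi\|_\alpha.\tag{17}$$

The argument gives $1/4$ in place of $1/2$. Hence for $\alpha=2$, density shows that such an $\omega$ exists for every $\pi\in\Pi_2$. The constant $c$ does not depend on $w$.

*Step* 1: *all masses positive.* If $T_0$ is empty, then (12) and (13) describe the closed subspace $\mathcal L_1$. Iterating (17) shows that $\Lambda\omega=\pi$ has a solution in $\mathcal L_1$ with $\|\omega\|_\alpha\le2c\|\pi\|_\alpha$.

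Fix one such point, which can be obtained by adding small masses to any elementary point. Suppose that $e^{\mathsf T}R(t_0)=0$ with $|e|=1$. Take open intervals $\Delta$ that shrink to $t_0$ and contain no point of $T$. Let $r=e$ on the left half of $\Delta$, $r=-e$ on the right half, and $r=0$ elsewhere.

The solution of $\Lambda\omega=(r,0)$ satisfies $\|\omega\|_2\le c$ and $\|v\|_{L^2(\Delta)}\le c|\Delta|^{1/2}$. Hence $\int r^{\mathsf T}Rv=o(|\Delta|)$. The function $\zeta$ lies in a bounded subset of a fixed finite-dimensional space of piecewise polynomials with breakpoints in $T$. Since $K$ is compact, the oscillation of $C\zeta+K(v,\zeta)$ on $\Delta$ tends to zero. Multiplying the first equation by $r$ and integrating gives $|\Delta|=o(|\Delta|)$, a contradiction. Thus $R(t)$ is invertible.

Now let $w$ and $\theta$ be arbitrary. The map taking $(v,h,\lambda)$ to $\Lambda(v,h,\eta(h,\lambda))$ and the left sides of (15) is a compact perturbation of the isomorphism $(v,h,\lambda)\mapsto(Rv,h+Gv,\lambda)$. By the Fredholm alternative, $\Lambda:\mathcal L_\theta\to\Pi_\alpha$ is injective if and only if it is surjective. This proves (16) when $T_0$ is empty.

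*Step* 2: *vertices.* Let $\theta$ be the indicator of $T_+\cup S$, where $S\subset T_0$. Remove the zeros in $T_0\setminus S$ by adding small bumps to $s$, and put small positive masses at the points of $S$. Step 1 applies to the new elementary point. Letting the added masses tend to zero in (12) gives (16) for $\mathcal L_\theta$, with the same constant. Surjectivity follows from the Fredholm alternative.

*Step* 3: *orientation.* By the case $S=\emptyset$, the conditions $\Lambda(v,h,\eta(h,\lambda))=\pi$ and $h=0$ on $T_+$ determine $\omega$ as a bounded linear function of $\pi$ and $\lambda_0=\lambda|_{T_0}$. Write

$$h|_{T_0}=M\lambda_0+\ell(\pi).$$

By Step 2, every principal submatrix $M_S$ is nonsingular. We claim that $\det M_S>0$.

First let $T_0=\{\tau\}$. The functional $\ell$ is nonzero, as is seen by taking $\omega=(0,h,0)$ with $h$ a bump at $\tau$. If $M<0$, then (13) gives $\ell(\Lambda\omega)=h(\tau)-M\lambda_\tau\ge0$. By (17), $\ell(\pi)\ge-\frac12\|\ell\|\,\|\pi\|_\alpha$ for all $\pi$, which is impossible. Thus $M>0$.

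In general, let $\tau\in T_0\setminus S$. The Schur complement $\det M_{S\cup\{\tau\}}/\det M_S$ is the value of $h(\tau)$ when $\pi=0$, $\lambda_\tau=1$, $h=0$ on $T_+\cup S$, and $\lambda=0$ at the remaining points. Remove those remaining zeros and put small masses on $S$. For the new elementary point, the corresponding value is positive by the preceding paragraph. By Step 2, this value is continuous as the added masses tend to zero. The Schur complement is therefore nonnegative, and hence positive. The claim follows by induction.

*Step* 4: *general $\theta$.* With $\Theta=\operatorname{diag}(\theta|_{T_0})$, condition (15) becomes

$$(\Theta M+\mathrm{Id}-\Theta)\lambda_0=-\Theta\ell(\pi).$$

Each $\theta_\tau$ occurs in one row only. The determinant and the numerators in Cramer's rule are therefore affine in each $\theta_\tau$. In particular, the determinant equals

$$\sum_{S\subset T_0}p_S\det M_S>0,\qquad p_S=\prod_{\tau\in S}\theta_\tau\prod_{\tau\in T_0\setminus S}(1-\theta_\tau).$$

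The solution is a convex combination of the solutions at the vertices, with weights proportional to $p_S\det M_S$. The same is true of $\omega$, and (16) follows from Step 2. □

**LEMMA 4.2.** *If every $R(t)$ is invertible and* (16) *holds with $\alpha=2$, uniformly over $\theta$ and the elementary points near $w_*$, then local and global nonreversal hold.*

*Proof.* By continuity, for small $\epsilon$,

$$\|\omega\|_2\le c\|\Lambda\omega\|_2\tag{18}$$

whenever each $(h_i,\eta_i)$ lies in the set $\mathcal C_\epsilon$ of the $i$th constraint. Lemma 3.5 now gives global nonreversal.

Fix $t$, and let $(h,\zeta)$ be as in (7). After a translation, their supports lie in $(0,\infty)$. For $i\in\mathcal F(t)$, put

$$\zeta_i^n(\sigma)=n^{1/2}\zeta_i(n(\sigma-t)),\qquad h_i^n(\sigma)=n^{1/2-q_i}h_i(n(\sigma-t)),$$

and let $\eta^n_i=(-1)^{q_i}(\zeta_i^n)^{(q_i)}$. Let $O_i$ and $P_i$ be the sets of Lemma 3.5. For large $n$, the supports lie in $O_i\setminus P_i$. Thus $(h_i^n,\eta_i^n)\in\mathcal C_\epsilon$ and $I\eta_i^n=\zeta_i^n$.

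For $i\notin\mathcal F(t)$, set $\eta_i^n=0$ and $\zeta^n_i=0$. Let $v^n=-R^{-1}C\zeta^n$, which converges weakly to zero. For these indices, let $h_i^n$ be $-(Gv^n)_i$ plus a Hermite interpolation polynomial, chosen so that the derivatives of $h_i^n$ of order less than $q_i$ vanish on $P_i$. The polynomial tends to zero, and $(h_i^n,0)\in\mathcal C_\epsilon$.

By compactness of the lower-order terms and continuity of $DR^{-1}C$,

$$\|\Lambda(v^n,h^n,\eta^n)\|_2\to\|h^{(q)}-\Gamma\zeta\|_{L^2(\mathbf R)} .$$

Since $\|\eta^n\|_{-q,2}=\|\zeta\|_{L^2(\mathbf R)}$, (18) implies (7). □

**LEMMA 4.3.** *If local and global nonreversal hold, then for some $c,\epsilon>0$,*

$$\|w-\tilde w\|_2\le c\|\Lambda(w-\tilde w)\|_2\quad\text{for all }w,\tilde w\in W_\epsilon.\tag{19}$$

*Proof.* Otherwise there are $w_n,\tilde w_n\to w_*$ such that the unit vectors $\omega_n=(w_n-\tilde w_n)/\|w_n-\tilde w_n\|_2$ converge weakly and $\Lambda\omega_n\to0$. By Lemma 3.3 and global nonreversal, the weak limit is zero. Hence, in $L^2$,

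$$v_n=-R^{-1}C\zeta_n+o(1),\qquad h_n^{(q)}=DR^{-1}C\zeta_n+o(1).\tag{20}$$

The values at $0$ that enter the norms of $h_n$ and $J\eta_n$ also tend to zero. It therefore suffices, for a contradiction, to show that $\zeta_n\to0$ in $L^2$ near each $t\in[0,1]$.

Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $t$. The map $\xi\mapsto(\chi\xi)^{(q)}-\chi\xi^{(q)}$ is compact from $H^q$ to $L^2$. Using this map and its adjoint, we obtain

$$(\chi h_n)^{(q)}=\chi h_n^{(q)}+o(1),\qquad I(\chi\eta_n)=\chi\zeta_n+o(1).$$

For $i\notin\mathcal F(t)$, Lemma 3.3 gives $\chi\eta_{n,i}\to0$, and so $\chi\zeta_{n,i}\to0$.

For $i\in\mathcal F(t)$, the point $t$ is interior. Add to $\chi\eta_{n,i}$ point masses at $q_i$ fixed interior points outside $\operatorname{supp}\chi$, so that the moments of order less than $q_i$ vanish. These masses tend to zero. For the resulting measure $\hat\eta_{n,i}$, the function $I\hat\eta_{n,i}$ has compact support in $(0,1)$, and $\chi h_{n,i}\hat\eta_{n,i}\le0$ by (9).

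We can therefore apply (7) to $\chi h_n$ and $I\hat\eta_n$. With (20), this gives

$$\|\chi\zeta_n\|_{L^2}\le c(t)\sup_{\sigma\in\operatorname{supp}\chi}\big|DR^{-1}C(\sigma)-DR^{-1}C(t)\big|\ \|\chi\zeta_n\|_{L^2}+o(1).$$

If the support of $\chi$ is small enough, then $\chi\zeta_n\to0$. □

*Proof of Theorem* 1.1. Since $\Phi$ is continuous in $\|\cdot\|_\infty$, (ii) implies (i). By Lemmas 4.1 and 4.2, (i) implies (iii).

Assume (iii). By (14), estimate (19) holds on a smaller $W_\epsilon$ with $\Phi(w)-\Phi(\tilde w)$ in place of $\Lambda(w-\tilde w)$. This gives uniqueness and the Lipschitz estimate. It remains to find a solution in any prescribed neighborhood of $w_*$ when $\pi$ is small.

We apply Theorem 2.1 with $Y=\Pi_2$. For $y=(v,y_2)\in Y$, the Moreau decomposition relative to the cone of nonnegative functions in $H^q$ gives unique $s\ge0$ and $\mu\ge0$ with

$$s-J\mu=s_*-J\mu_*+y_2,\qquad\langle\mu,s\rangle=0 .$$

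Put $h=s-s_*$, $\eta=\mu-\mu_*$, and $\omega(y)=(v,h,\eta)$. The map $y\mapsto\omega(y)$ is bi-Lipschitz in $\|\cdot\|_2$, and $h=y_2+J\eta$.

A set of nonnegative measures that is bounded in $H^{-q}$ has bounded mass, and so it is relatively compact in $H^{-q}$. Thus $y\mapsto\eta$ is a compact map. By Lemma 3.1(a),

$$\|\eta\|_{-q,\infty}\le\Omega(\|y\|_2),\qquad\|\omega(y)\|_\infty\le c\|y\|_\infty+c\,\Omega(\|y\|_2).\tag{21}$$

The map $\mathcal E(r,b)=(R^{-1}r,\ b-GR^{-1}r)$ is an automorphism of both $\Pi_2$ and $\Pi_\infty$. With $e=R^{-1}(C\zeta+K(v,\zeta))$, we have

$$\mathcal E\Lambda\omega(y)=y+\mathcal K(y),\qquad\mathcal K(y)=(e,\ J\eta-Ge).$$

Let $\mathcal N(y)=\mathcal E\big(\Phi(w_*+\omega(y))-\Lambda\omega(y)\big)$. For every sufficiently small $\delta$, (P1) follows from the compactness just noted, (P2) from (19), (P3) from (14), and (P4) from (14) and (21).

Theorem 2.1, applied to $\mathcal E\pi$, gives a solution $w_*+\omega(y)$ with $\|y\|_\infty\le\delta$ for all small $\pi$. Since $\delta$ is arbitrarily small, (21) completes the proof. □

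We now compare (7) with the P-matrix condition, which characterizes unique solvability of finite linear complementarity problems [17]. By [7], $\Gamma$ fails to be a P-matrix exactly when some $e\ne0$ satisfies $e_i(\Gamma e)_i\le0$ for all $i$.

**PROPOSITION 4.4.** *Estimate* (7) *implies that $\Gamma$ is a P-matrix. It holds if $E\Gamma+\Gamma^{\mathsf T}E$ is positive definite for some positive diagonal matrix $E$, and hence for every P-matrix that is symmetric or has at most two rows. It fails for some $5\times5$ P-matrix, with all $q_i=1$.*

*Proof.* Suppose that $e\neq0$ and $e_i(\Gamma e)_i\le0$ for all $i$. Let $\xi(t)=\chi(t/n)\sin t$, where $\chi$ is a fixed smooth bump. Take $\zeta_i=e_i\xi$ and $h_i=(-1)^{q_i}(\Gamma e)_i\xi^{(q_i)}$, so that $h_i\eta_i\le0$. The left side of (7) has order $n^{1/2}$, while the right side is $O(n^{-1/2})$. This proves the first assertion.

For the second, observe that $\int\zeta_ih_i^{(q_i)}=\int h_i\,d\eta_i\le0$. Hence, for some $c>0$,

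$$c\|\zeta\|_{L^2}^2\le\int\zeta^{\mathsf T}E\Gamma\zeta\le\int\zeta^{\mathsf T}E(\Gamma\zeta-h^{(q)}),$$

which gives (7). For a symmetric P-matrix, take $E=\mathrm{Id}$. For a $2\times2$ P-matrix, take $E=\operatorname{diag}(|\Gamma_{21}|,|\Gamma_{12}|)$, with any zero entry replaced by a small positive number.

Finally, let

$$\Gamma\zeta=(\zeta_1+\zeta_3+\zeta_5,\ \ 2\zeta_1+\zeta_2,\ \ 2\zeta_2+\zeta_3,\ \ 2\zeta_1+\zeta_4,\ \ 2\zeta_4+\zeta_5).$$

Every principal minor is $1$, $5$, or $9$. Let $\zeta$ vanish outside $(0,3)$ and take the following values on the three unit intervals:

$$\zeta_1=(1,-2,1),\qquad\zeta_2=\zeta_5=(-2,1,1),\qquad\zeta_3=\zeta_4=(1,1,-2).$$

The components of $\Gamma\zeta$ are $0$, $(0,-3,3)$, $(-3,3,0)$, $(3,-3,0)$, and $(0,3,-3)$. Thus $h(t)=\int_0^t\Gamma\zeta$ has compact support, and $h_i$ vanishes at every jump of $\zeta_i$. So $h_i\eta_i=0$, and (7) fails. □

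## 5. Strong regularity in $L^\infty$.

The approximations in Lemma 3.5 need not converge in the $\infty$-norms. In two cases this difficulty can be avoided.

**THEOREM 5.1.** *Suppose that smoothness holds and that either*

(a) (2)–(5) *is the optimality system of* (1), *with constraints of any orders, or*

(b) *every $q_i=1$, with arbitrary $A$ and $F$.*

*Then the Aubin property in $L^\infty$ is equivalent to strong regularity in $L^\infty$. In case* (a), *these properties imply strong regularity in $L^2$.*

*Proof.* Strong regularity implies the Aubin property as before. Assume the Aubin property in $L^\infty$. It provides existence and the Lipschitz estimate once we know that $\Phi$ is injective near $w_*$. Lemma 4.1 gives (16) with $\alpha=\infty$.

*Case* (a). The first component of $\Phi$ is the gradient in $u$ of $\int L\,dt+\langle\mu,g(x)\rangle$. Hence

$$\Lambda\omega=(\mathcal Hv+G^*\eta,\ h+Gv)$$

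with $\mathcal H$ symmetric. Fix an elementary point and $\theta$. For $\pi\in\Pi_\infty$, let $\omega\in\mathcal L_\theta$ solve $\Lambda\omega=\pi$, and put $\mathcal B\pi=(v,J\eta)$. By (12) and (15), $\langle\tilde\eta,h\rangle=\langle\eta,\tilde h\rangle$ for any two elements of $\mathcal L_\theta$. It follows that $\mathcal B$ is symmetric in the inner product of $\Pi_2$.

We use an argument of Lax [11]. If $\|\pi\|_2=1$, symmetry gives $\|\mathcal B^n\pi\|_2^2\le\|\mathcal B^{2n}\pi\|_2$. Therefore, as $n\to\infty$ through powers of two,

$$\|\mathcal B\pi\|_2\le\|\mathcal B^n\pi\|_2^{1/n}\le\big(c^n\|\pi\|_\infty\big)^{1/n}\to c .$$

Since $h=b-Gv$, we obtain $\|\omega\|_2\le c\|\Lambda\omega\|_2$, uniformly in the point and in $\theta$. By density, (16) holds with $\alpha=2$. Lemma 4.2 and Theorem 1.1 give strong regularity in $L^2$, and in particular injectivity.

*Case* (b). Fix a constraint, and take $O$ and $(s,\mu)$ as in Step 1 of Lemma 3.5. All contact points are flat. Thus $s=0$ on $O\supset Z$, and $\mu$ has finitely many atoms, all in $\operatorname{supp}\mu_*$. By Lemma 3.1(a), we can choose this pair, and a small interval in $O$ about each atom, so that the pair stays well within the range of Lemma 4.1 when the atoms are moved inside their intervals.

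Let $w^1,w^2$ be close to $w_*$, and write $w^1-w^2=(v,h,\eta)$. Both $\mu^1$ and $\mu^2$ are supported in $O$ and give positive mass to each of these intervals. Since $h\le0$ on $\operatorname{supp}\mu^1$ and $h\ge0$ on $\operatorname{supp}\mu^2$, the function $h$ has a zero in each interval. Move the atoms of $\mu$ to these zeros.

Replace each of $\mu^1$ and $\mu^2$ by $n$ equal point masses at its quantiles. These points lie in the respective supports, and the distribution functions converge uniformly. The resulting difference $\eta^n$ satisfies $h\eta^n\le0$ and $\|\eta^n-\eta\|_{-1,\infty}\to0$.

Add to $s$ a small multiple of $\min\{1,\operatorname{dist}(t,T)\}$, where $T$ consists of the atoms of $\mu$ and $\eta^n$. Then $(s,\mu)$ is elementary and $(h,\eta^n)\in\mathcal S(s,\mu)$. We do this for every constraint and let $n\to\infty$ in (16), obtaining

$$\|w^1-w^2\|_\infty\le c\|\Lambda(w^1-w^2)\|_\infty .$$

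By (14), $\Phi$ is injective near $w_*$. □

## 6. Remarks.

Strong regularity was introduced by Robinson [15], and its equivalence with the Aubin property over polyhedra is due to Dontchev and Rockafellar [6]. Ma and Sun [12] use degree theory to extend the equivalence to $C^2$-cone reducible sets in $\mathbf R^n$, and they show that it fails for general convex sets. Related results for composite optimization appear in [8]. These results are finite-dimensional. The system (2)–(5) may have boundary arcs and infinitely many junctions, and our proof does not reduce it to a finite-dimensional one.

In optimal control, Dontchev and Malanowski [5] characterized Lipschitzian stability under control constraints. For first-order state constraints, Malanowski [13] weakened the coercivity condition of [4]. Bonnans and Hermant [1] characterized stable minimizers with uniform quadratic growth for one first-order constraint with finitely many junctions, and Hermant [10] treated a second-order constraint. These papers concern minimizers and obtain uniqueness from second-order conditions. We know of no earlier result that derives uniqueness from the Aubin property for general state constrained extremals or for games.

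Several ingredients are classical. The second term in (12) is the curvature term of a touch point, used for stability in [10]. The inequality in Step 2 of Lemma 3.3 goes back to Glaeser [9]. The matrices $\Theta M+\mathrm{Id}-\Theta$ are familiar from error bounds for complementarity problems [2]. What makes the passage to infinite dimensions possible is that the constant in (16) does not depend on the number of contact points, and that by Lemmas 3.3 and 3.5 the elementary cones approximate every limit of secants.

When the constraints are inactive at $t=1$, the hypotheses of [4] imply (iii) directly. They make $R$ and $\Gamma$ positive definite. If $\Lambda\omega=0$ and $h_i\eta_i\le0$ for each $i$, then $\langle\mathcal Hv,v\rangle=\langle\eta,h\rangle\le0$, so $v=0$ and $h=0$ by coercivity. Then $G^*\eta=0$, and $\eta=0$ follows from (S1), Lemma 3.1(b), and the surjectivity result [4, Lemma 3.6].

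Condition (iii) also covers extremals that are not minimizers. Take $\dot x=u$, $L=(u^2-\beta^2x^2)/2+e(t)x$ with $e$ smooth, and $g=-x$, and suppose that $Z=\operatorname{supp}\mu_*$. Then (iii) says that $y''+\beta^2y=0$ has no nonzero solution on any unconstrained arc, where the boundary conditions are $y=0$ on $Z\cup\{0\}$ and $y'(1)=0$. The arcs may contain conjugate points.

Finally, we have not treated control constraints or state constraints that are active at an endpoint, although [4] allows activity at $t=1$. We also do not know whether Theorem 5.1 holds for nonsymmetric systems with higher-order constraints.

## REFERENCES

[1] J. F. Bonnans and A. Hermant, *Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 825–863.

[2] X. Chen and S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Math. Program., 106 (2006), pp. 513–525.

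[3] K. Deimling, *Nonlinear Functional Analysis*, Springer-Verlag, Berlin, 1985.

[4] A. L. Dontchev and W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[5] A. L. Dontchev and K. Malanowski, *A characterization of Lipschitzian stability in optimal control*, in Calculus of Variations and Optimal Control, Res. Notes Math. 411, Chapman & Hall/CRC, Boca Raton, 2000, pp. 62–76.

[6] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[7] M. Fiedler and V. Pták, *On matrices with non-positive off-diagonal elements and positive principal minors*, Czechoslovak Math. J., 12 (1962), pp. 382–400.

[8] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684, 2026.

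[9] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[10] A. Hermant, *Stability analysis of optimal control problems with a second-order state constraint*, SIAM J. Optim., 20 (2009), pp. 104–129.

[11] P. D. Lax, *Symmetrizable linear transformations*, Comm. Pure Appl. Math., 7 (1954), pp. 633–647.

[12] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194, version of August 2026.

[13] K. Malanowski, *Stability analysis for nonlinear optimal control problems subject to state constraints*, SIAM J. Optim., 18 (2007), pp. 926–945.

[14] H. Maurer, *On the Minimum Principle for Optimal Control Problems with State Constraints*, Schriftenreihe des Rechenzentrums der Univ. Münster 41, Münster, 1979.

[15] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

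[16] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica, 33 (1965), pp. 520–534.

[17] H. Samelson, R. M. Thrall, and O. Wesler, *A partition theorem for Euclidean n-space*, Proc. Amer. Math. Soc., 9 (1958), pp. 805–807.
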